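# Posterior convergence in the supremum $L_1$ norm for every continuous conditional density and every design

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct a prior on conditional densities whose posterior is reliable at designated covariate values, however the covariates were chosen. The prior is a regression tree that depends on neither the sample size nor the design. Each covariate may be selected after seeing all earlier responses. For an arbitrary true conditional density, and simultaneously for all covariate values and sample sizes, the posterior error is bounded by the best local balance of bias and variance. It follows that the posterior is almost surely consistent in the supremum $L_1$ norm at every continuous conditional density, under every design that fills the covariate space. No Kullback–Leibler, tail or mixing condition is needed. On Hölder classes the rate is minimax for each fixed design, up to logarithmic factors. We also show that Dirichlet mixtures of normals and trees with independent leaves fail to be consistent in this sense.

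**Key words and phrases:** Conditional density estimation, Posterior consistency, Regression tree prior, Sequential design, Supremum norm.

## 1 Introduction

Let $Y$ be a response with conditional density $f_0(y|x)$ given a covariate $x\in\mathbb X$, and let $\Pi$ be a prior on conditional densities. We study the posterior $\Pi(\cdot\,|(Y,X)_{1:n})$ based on the data $(Y_1,X_1),\dots,(Y_n,X_n)$. Its error is usually averaged over the covariate distribution. De Blasi and Walker (2016) observed that such an average says nothing about prediction at a chosen value $x^*$, and they worked instead with
$$\|f-f_0\|_{1,\infty}=\sup_{x\in\mathbb X}\|f(\cdot|x)-f_0(\cdot|x)\|_1 .$$

They argued that, for this loss, the prior dependence between $f(\cdot|x)$ and $f(\cdot|x')$ should be switched off as information accumulates. Their prior does so through a partition that is refined with $n$. They assumed i.i.d. covariates on $[0,1]$ with density bounded away from zero, a Lipschitz condition in the Kullback–Leibler sense, and smoothness $\beta$ in $y$. The resulting rate is $n^{-\beta/(6\beta+4)}$, up to logarithms. They left open both the optimal rate and the case of a covariate density that vanishes somewhere.

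There is a more basic question behind these two. Is there a prior whose posterior is accurate at $x^*$ merely because many observations were taken near $x^*$? Someone who chooses where to predict often also chooses where to observe, so the answer should not rest on a covariate distribution. We call the data a *sequential design* if, for some filtration $(\mathcal A_i)_{i\ge0}$ to which $(Y_i)$ is adapted,
$$X_i\ \text{is }\mathcal A_{i-1}\text{-measurable},\qquad Y_i\mid\mathcal A_{i-1}\ \text{has density } f_0(\cdot|X_i). \tag{1}$$
This includes fixed and i.i.d. covariates, Markov chains ($X_i=Y_{i-1}$), and any rule that picks the next covariate from past responses. The rule does not enter the posterior, so a single prior has to cope with all such rules.

Two standard families of priors fail, for opposite reasons. Mixtures of normals borrow too much, because they extrapolate from distant data. Trees with independent leaves borrow too little, because a split made for the sake of one region can leave a neighbouring leaf without data. Section 4.1 proves both statements.

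We show that the answer is nevertheless yes. Our prior is a tree in which the resolution available in $y$ grows with depth. Information flows from the leaves towards the root: a node may carry, at no cost, a coarsened copy of the density of one of its children. Theorem 2.1 bounds the posterior error at $x$ by an expression of the form
$$\inf_{C\ni x}\Big\{\text{bias of } f_0 \text{ on } C+\big(\text{complexity of } C\,/\,\text{number of observations in } C\big)^{1/2}\Big\}. \tag{2}$$
The bound holds for all $x$ and $n$ at once, with no assumption beyond (1). It implies consistency in the supremum $L_1$ norm at every continuous $f_0$, under every design that fills $\mathbb X$. For i.i.d. data the same prior is consistent in the expected $L_1$ norm at every $f_0$, continuous or not.

We now place these results in the literature. Posterior convergence for conditional densities in an averaged loss is treated by Pati et al. (2013), Shen and Ghosal (2016) and Norets and Pati (2017), and recently by Norets and Stenborg Petterson (2026) and Kim et al. (2026). Before De Blasi and Walker (2016), the supremum $L_1$ norm was considered by Tang and Ghosal (2007) for a restricted class of transition densities, and by Xiang and Walker (2013) for fixed designs. For regression functions, adaptive and spatially adaptive supremum norm rates are due to Hoffmann et al. (2015), Castillo and Ročková (2021) and Ročková and Rousseau (2021), in white noise or under regular designs. Vazquez and Bect (2009) describe the difficulties that arbitrary designs cause for Gaussian process prediction at a point. We know of no earlier prior on conditional densities with a pointwise guarantee under all designs, even non-sequential ones.

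On the frequentist side, universal consistency goes back to Stone (1977), and bounds of the form (2) to Lepski et al. (1997). Bertin et al. (2016) obtain such bounds for conditional densities from i.i.d. data, and Delattre and Gaïffas (2011) for regression with martingale errors. Sart (2014) and Li et al. (2021) treat averaged losses with few conditions on the design. Local procedures of this kind use the number of observations near $x$ to select a bandwidth. A prior fixed in advance has no access to those numbers.

Three ideas in the proof are borrowed. Heavily penalized countable models and square-root likelihood ratios appear in Barron and Cover (1991) and Walker (2004). Robust comparison of two densities along their Hellinger arc is due to Birgé (2013); see also Baraud and Birgé (2018). Bounding a posterior probability by pairing each parameter with a more probable one is used by Hoffmann et al. (2015). The upward coarsening in the prior, and the maximum principle that it permits, appear to be new.

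Section 2 defines the prior and states the results, and Section 3 proves the two theorems. Section 4 discusses other priors and shows that some limit on borrowing is necessary. The remaining proofs are in the Appendix.

**Notation and conventions.** Responses lie in $[0,1]$. Real responses are reduced to this case by a fixed distribution function with positive density, which preserves $L_1$ and Hellinger distances. We write $\|\cdot\|$ for the $L_2$ norm and $\mathbb S=\{u\ge0:\|u\|=1\}$ for the set of square roots of densities. The Hellinger distance is $H(f,g)=\|\sqrt f-\sqrt g\|$, so that $H^2(f,g)\le\|f-g\|_1\le2H(f,g)$. Conditional densities are jointly measurable, and we put $w_x=\sqrt{f_0(\cdot|x)}$. Continuity of $f_0$ means $L_1$ continuity of $x\mapsto f_0(\cdot|x)$. The law of the data is $P_0$, and $N_n(R)=\#\{i\le n:X_i\in R\}$. The symbol $\lesssim$ denotes inequality up to a constant factor.

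## 2 Main result

### 2.1 Posterior convergence theorem

Let $\mathcal C_0=\{\mathbb X\},\mathcal C_1,\mathcal C_2,\dots$ be nested finite measurable partitions of $\mathbb X$. The elements of $\mathcal C_\ell$ are the *cells of level* $\ell$, and $C_\ell(x)$ is the one containing $x$. The *children* of a cell are the cells of the next level inside it. Let $J_\ell$ be the largest number of children of a cell of level at most $\ell$.

For the response, take nonempty sets $G_\ell\subset S_\ell\subset\mathbb S$, both increasing in $\ell$. Take also numbers $b_\ell\ge1$ and $\tau_\ell>0$, with $\tau_0\le1/2$ and $\tau_{\ell+1}\le\tau_\ell/2$. We require:

- **(a1)** $S_\ell$ is the set of unit vectors of a closed convex cone $V_\ell\subset L_2$;
- **(a2)** the elements of $S_\ell$ are positive, and $|\log(u/u')|\le b_\ell$ for all $u,u'\in S_\ell$;
- **(a3)** $G_\ell$ is finite, and each $u\in S_\ell$ has a rounding $[u]_\ell\in G_\ell$ with $|\log(u/[u]_\ell)|\le\tau_\ell^2$, where $[u]_\ell=u$ if $u\in G_\ell$.

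An explicit choice is given in Section 2.2. Let $P_\ell$ be the metric projection onto $V_\ell$. The *coarsening* of $u\in G_{\ell+1}$ is $T_\ell u=\big[P_\ell u/\|P_\ell u\|\big]_\ell$. Thus $T_\ell u=u$ for $u\in G_\ell$. For $u^*\in S_\ell$ we have $\langle P_\ell u,u^*\rangle\ge\langle u,u^*\rangle>0$ and $\|P_\ell u\|\le1$. Rounding moves a unit vector by at most $e^{\tau_\ell^2}-1\le\tau_\ell$. Hence
$$\|T_\ell u-u^*\|\le\|u-u^*\|+\tau_\ell,\qquad u^*\in S_\ell. \tag{3}$$

A *configuration* $\omega$ consists of a finite set $\mathcal T$ of cells, called nodes, and a label $u_E\in G_{\ell(E)}$ for each node $E$, where $\ell(E)$ is its level. The set $\mathcal T$ contains the root $\mathbb X$ and the parent of each of its other nodes. It need not contain all the children of a node. The associated conditional density is
$$f(\cdot|x)=u_E^2,\qquad E\text{ the deepest node containing }x .$$
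So $u_E$ is used on the *region* $R_E$, which is the union of those children of $E$ that are not in $\mathcal T$.

A node is a *source* if its label is not the coarsening of the label of any of its children in $\mathcal T$. In particular, childless nodes are sources. Put $\kappa_{-1}=0$, $A_\ell=2\cdot10^4+\log(\ell+1)$, and
$$a_\ell=\log|G_\ell|+\log|\mathcal C_\ell|+J_\ell+\ell+2,\qquad c_\ell=\kappa_{\ell-1}+a_\ell,\qquad \kappa_\ell=A_\ell\,b_\ell\,c_\ell .$$
The prior charges only for sources:
$$\Pi(\omega)\propto e^{-\mathrm{cost}(\omega)},\qquad \mathrm{cost}(\omega)=\sum_{E\text{ a source}}\kappa_{\ell(E)}. \tag{4}$$

To see that (4) is proper, let each node that is not a source point to the first child from which its label is obtained by coarsening. Following the pointers leads to a source. The nodes that lead to a given source form a chain of consecutive ancestors. So $\omega$ is determined by its sources, their labels and the lengths of their chains. The total mass is therefore at most
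$$\prod_\ell\big(1+(\ell+1)|G_\ell|e^{-\kappa_\ell}\big)^{|\mathcal C_\ell|}\le\exp\Big(\sum_\ell e^{a_\ell-\kappa_\ell}\Big)<\infty .$$

The part of $\omega$ at levels up to $\ell$ takes finitely many values. Given that part, the restrictions of $f$ to different cells of level $\ell$ are independent. This is how the vanishing dependence proposed by De Blasi and Walker appears in a prior that is free of $n$.

For a cell $C$ of level $\ell$, define
$$\epsilon(C)=\min_{u\in G_\ell}\,\sup_{x\in C}\|w_x-u\|,\qquad \rho_n(C)=\epsilon(C)+\tau_\ell+\sqrt{\frac{\kappa_\ell}{N_n(C)}},$$
with $\rho_n(C)=\infty$ if $N_n(C)=0$.

**Theorem 2.1.** *Let $\Pi$ be the prior (4). For every conditional density $f_0$, every sequential design and every integer $k\ge1$, the following holds with $P_0$-probability at least $1-e^{-k}$. For all $n$,*
$$\Pi\Big\{f:\ H\big(f(\cdot|x),f_0(\cdot|x)\big)\le12\inf_{\ell\ge k}\rho_n\big(C_\ell(x)\big)\ \text{ for all }x\in\mathbb X\ \Big|\ (Y,X)_{1:n}\Big\}\ge1-e^{-k}.$$

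The quantity $\rho_n(C)$ does not involve $f_0$ or the design outside $C$. No amount of data elsewhere can spoil the bound. Since it holds for all $n$ at once, it also holds at any data-dependent sample size.

**Theorem 2.2.** *Let $\mathbb X$ be a compact metric space and let the cells be Borel sets. Suppose that the largest diameter of a cell of level $\ell$ tends to zero, and that $\bigcup_\ell G_\ell$ is dense in $\mathbb S$. Let $f_0$ be any conditional density.*

*(i) Under any sequential design, the following holds almost surely. Let $B$ be any compact set of continuity points of $f_0$ such that each cell meeting $B$ is visited infinitely often. Then, for all $\eta>0$,*
$$\Pi\Big\{f:\ \sup_{x\in B}\|f(\cdot|x)-f_0(\cdot|x)\|_1>\eta\ \Big|\ (Y,X)_{1:n}\Big\}\to0 .$$

*(ii) If the data are i.i.d. with any covariate distribution $Q$, then almost surely, for all $\eta>0$,*
$$\Pi\Big\{f:\ \int\|f(\cdot|x)-f_0(\cdot|x)\|_1\,Q(\mathrm dx)>\eta\ \Big|\ (Y,X)_{1:n}\Big\}\to0 .$$

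Taking $B=\mathbb X$ in (i) gives consistency in the supremum $L_1$ norm. Taking $B=\{x^*\}$ requires continuity at $x^*$ only. By Jensen's inequality, the posterior predictive density converges in the same senses. For a Markov chain, (i) applies to any continuous transition density and needs only recurrence of the cells.

### 2.2 Prior specification

Let $\mathbb X=[0,1]^d$. Fix $\gamma>0$ and integers $r\ge1$ and $p>1/\gamma$. Let $\mathcal C_\ell$ be the regular partition into cubes of side $h_\ell=((\ell+1)!)^{-p}$, and put $\tau_\ell=h_\ell/2$. Let $K_\ell$ be the smallest power of two with $K_\ell\ge h_\ell^{-\gamma}$. Let $V_\ell$ consist of the functions $u$ that satisfy $u\ge\tau_\ell\|u\|$ and are polynomials of degree less than $r$ on each of $K_\ell$ equal subintervals of $[0,1]$. For $r=1$ the conditional densities are histograms.

**Proposition 2.1.** *For these choices there are $G_\ell$ and $b_\ell$ such that (a1)–(a3) and the hypotheses of Theorem 2.2 hold, and*
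$$\kappa_\ell\lesssim h_\ell^{-\gamma}\log^3(2/h_\ell).$$
*If $w\in\mathbb S$ has $\beta$-Hölder norm at most $L$, with $\beta\le r$, then $\min_{u\in G_\ell}\|w-u\|\lesssim h_\ell^{\gamma\beta}+h_\ell$.*

The proof is in the Appendix. With this prior, Theorem 2.2(i) gives consistency in the supremum $L_1$ norm whenever $f_0$ is continuous and the sequence $(X_i)$ is dense.

### 2.3 Convergence rates

Let $0<\alpha\le1$, $0<\beta\le r$ and $L\ge2$. Denote by $\mathcal H(\alpha,\beta,L)$ the set of $f_0$ such that $\|w_x-w_{x'}\|\le L|x-x'|^\alpha$ and every $w_x$ has $\beta$-Hölder norm at most $L$. Put $s=\min(\alpha,\gamma\beta)$. The design enters the rate through
$$\eta_n=\inf\big\{h\in(0,1]:\ N_n(U)\ge h^{-2s-\gamma}\text{ for every open cube }U\subset\mathbb X\text{ of side }h\big\},$$
where cubes are parallel to the axes and $\inf\emptyset=1$.

**Corollary 2.1.** *Take the prior of Section 2.2.*

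*(i) If $f_0\in\mathcal H(\alpha,\beta,L)$ and the sequential design is almost surely dense, then almost surely*
$$\Pi\big\{f:\ \|f-f_0\|_{1,\infty}>\eta_n^s(\log n)^{p+2}\ \big|\ (Y,X)_{1:n}\big\}\to0 .$$

*(ii) If $\gamma=\alpha/\beta$, then for every deterministic design and every estimator $\hat f$,*
$$\sup_{f_0\in\mathcal H(\alpha,\beta,L)}E_0\|\hat f-f_0\|_{1,\infty}\gtrsim\eta_n^s ,$$
*with a constant that does not depend on the design or on $n$.*

So for $\gamma=\alpha/\beta$ one prior is minimax, up to logarithms, for all dense deterministic designs simultaneously.

Suppose now that the covariates are i.i.d., and that $Q(U)\gtrsim h^D$ for cubes $U$ of side $h$. Chernoff's bound on a grid gives $\eta_n\lesssim n^{-1/(2s+\gamma+D)}$ almost surely. For $\gamma=\alpha/\beta$ the rate is then, up to logarithms,
$$n^{-1/(2+1/\beta+D/\alpha)}. \tag{5}$$

A covariate density $q$ bounded away from zero gives $D=d$. The Lipschitz condition of De Blasi and Walker implies $\alpha=1$. For $d=1$, (5) then equals $n^{-\beta/(3\beta+1)}$, to be compared with their $n^{-\beta/(6\beta+4)}$. (They state smoothness in $y$ somewhat differently, on the real line.) If $q(x)\gtrsim|x-x_0|^\theta$, then (5) holds with $D=d+\theta$. This covers the vanishing densities that they asked about.

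Theorem 2.1 also gives these rates locally, with $\alpha$, $\beta$ and $D$ replaced by their values at $x$. With $\gamma=1$ and $q$ bounded below near $x$, the rate at $x$ is $n^{-s/(2s+d+1)}$ up to logarithms. It adapts to the unknown local smoothness $s=\min(\alpha,\beta)$.

## 3 Proofs

We do not bound the numerator and the denominator of the posterior separately, since both are dominated by data far from the cell of interest. We compare configurations that differ in one place. There are three *moves of level* $\ell$.

- *Relabel* a node $E$ of level $\ell$ with any element of $G_\ell$. This changes $f$ only on $R_E$, and only $E$ and its parent can become sources. The cost rises by at most $\kappa_\ell+\kappa_{\ell-1}$, and by at most $\kappa_{\ell-1}$ if $E$ was already a source.
- *Prune* a childless node $E$ of level $\ell\ge1$, that is, delete it. This changes $f$ only on $R_E=E$, where the parent's label takes over.
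- *Graft* a cell $C\notin\mathcal T$ of level $\ell$. Let $D$ be its deepest ancestor in $\mathcal T$. Add $C$ with any label from $G_\ell$, and add the cells strictly between $D$ and $C$ with the label $u_D$. This changes $f$ only on $C$. The coarsenings along the added path fix $u_D$, so only $C$ and its parent can be new sources. The cost rises by at most $\kappa_\ell+\kappa_{\ell-1}$.

Any source $E$ of level $\ell\ge1$ can be *released* by one move. If $E$ has a child in $\mathcal T$, relabel $E$ with the coarsening of that child's label. Otherwise prune $E$. In both cases $E$ stops being a source, and only its parent can become one. So the cost falls by at least $\kappa_\ell-\kappa_{\ell-1}$.

The posterior is almost surely well defined. Indeed, the marginal likelihood is positive, and its ratio to the true likelihood has expectation at most one. Call $\omega$ *$k$-stable* if, for every $\ell\ge k$, no move of level $\ell$ raises its log posterior probability by more than $2a_\ell$.

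**Proposition 3.1.** *The $k$-stable configurations have posterior probability at least $1-e^{-k}$.*

*Proof.* For each unstable $\omega$ choose a move $\omega\mapsto\omega'$, of some level $\ell\ge k$, that multiplies the posterior probability by more than $e^{2a_\ell}$. Fix $\omega'$ and $\ell$. After a relabelling or a pruning, $\omega$ is recovered from the cell and its old label. After a graft, it is recovered from $C$ and the level of $D$. So there are at most $(\ell+1)|\mathcal C_\ell||G_\ell|\le e^{a_\ell}$ possibilities for $\omega$. Summing over $\omega'$ and $\ell$, the unstable configurations have posterior probability at most $\sum_{\ell\ge k}e^{-a_\ell}\le e^{-k}$. □

We next control the effect of a move on the likelihood. Let $\mathcal R_\ell$ be the family of unions of children of a single cell of level $\ell$. It contains every set on which a move of level $\ell$ changes $f$. Replacing the label $u$ by $v$ on $R$ changes the log likelihood by
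$$\Lambda_n(R;u\to v)=2\sum_R\log\frac{v(Y_i)}{u(Y_i)},$$
where $\sum_R$ denotes the sum over $i\le n$ with $X_i\in R$. For $u,u'\in G_\ell$, define the rounded midpoint
$$m_\ell(u,u')=\Big[\frac{u+u'}{\|u+u'\|}\Big]_\ell ,$$
which exists by (a1).

**Proposition 3.2.** *There is an event $\Omega_k$ with $P_0(\Omega_k)\ge1-e^{-k}$ on which, for all $n$, all $\ell\ge k$, all $R\in\mathcal R_\ell$ and all $u,u'\in G_\ell$,*
$$\Lambda_n\big(R;u\to m_\ell(u,u')\big)\ge N_n(R)\Big(\tfrac14\|u-u'\|^2-2\tau_\ell^2\Big)-10\sum_R\|w_{X_i}-u'\|^2-6a_\ell, \tag{6}$$
$$\Lambda_n(R;u\to u')\ge-b_\ell\Big\{44\sum_R\big(\|w_{X_i}-u\|+\|w_{X_i}-u'\|\big)^2+6a_\ell\Big\}. \tag{7}$$

*Proof.* Fix $\ell,R,u,u'$, and write $v=m_\ell(u,u')$. By (1) and Lemma A.1 in the Appendix, the two processes
$$\exp\sum_R\Big\{\log\frac uv(Y_i)+\tfrac18\|u-u'\|^2-\tau_\ell^2-5\|w_{X_i}-u'\|^2\Big\},$$
$$\exp\sum_R\Big\{\frac1{b_\ell}\log\frac u{u'}(Y_i)-22\big(\|w_{X_i}-u\|+\|w_{X_i}-u'\|\big)^2\Big\}$$
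are nonnegative supermartingales in $n$, starting at one. By the maximal inequality, each of them ever exceeds $e^{3a_\ell}$ with probability at most $e^{-3a_\ell}$. If neither does, then (6) and (7) hold for all $n$.

There are at most $|\mathcal C_\ell|2^{J_\ell}|G_\ell|^2\le e^{2a_\ell}$ triples $(R,u,u')$ at level $\ell$. The total probability of failure is thus at most $2\sum_{\ell\ge k}e^{-a_\ell}\le e^{-k}$. □

The proof of Theorem 2.1 is a maximum principle. By (3), the worst label inside a cell is essentially attained at a source. If the region of that source holds many observations, its label can be improved. If it holds few, the source can be released cheaply, because the label that replaces it is hardly worse.

*Proof of Theorem 2.1.* Work on $\Omega_k$. Fix $n$, a $k$-stable configuration, and a cell $C$ of level $j\ge k$ with $N_n(C)>0$. Write $\rho=\rho_n(C)$, and let $u^*\in G_j$ attain $\epsilon(C)$. By Proposition 3.1, it suffices to show that every label used on $C$ is within $11\rho$ of $u^*$.

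Let $\ell\ge j$, let $R\in\mathcal R_\ell$ be contained in $C$, and let $u\in G_\ell$ satisfy $\delta=\|u-u^*\|>9\rho$. Then $2\tau_\ell^2+10\epsilon(C)^2\le10\rho^2\le\delta^2/8$, so (6) gives
$$\Lambda_n\big(R;u\to m_\ell(u,u^*)\big)\ge N_n(R)\,\delta^2/8-6a_\ell . \tag{8}$$

*Case 1: $C\notin\mathcal T$.* A single label $u$ is used on all of $C$. Suppose that $\delta=\|u-u^*\|>9\rho$, so that $N_n(C)\delta^2>81\kappa_j$. Graft $C$ with the label $m_j(u,u^*)$. By (8), the log posterior probability rises by at least $10\kappa_j-6a_j-2\kappa_j>2a_j$. This contradicts stability.

*Case 2: $C\in\mathcal T$.* Let $\Delta$ be the maximum of $\|u_D-u^*\|$ over $D=C$ and the descendants $D$ of $C$ in $\mathcal T$. Suppose that $\Delta>11\rho$. Start at a node attaining the maximum and follow the pointers down to a source $E$, of level $\ell\ge j$. By (3),
$$\delta:=\|u_E-u^*\|\ge\Delta-\sum_{i\ge j}\tau_i\ge\Delta-2\tau_j>9\rho .$$

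Relabelling $E$ with $m_\ell(u_E,u^*)$ raises the cost by at most $\kappa_{\ell-1}$. So stability and (8) give $N_n(R_E)\delta^2/8-6a_\ell-\kappa_{\ell-1}\le2a_\ell$, and hence
$$N_n(R_E)\,\delta^2\le64\,c_\ell . \tag{9}$$
If $E$ were childless and equal to $C$, we would have $R_E=C$ and $N_n(R_E)\delta^2>81\kappa_j$, contrary to (9). Therefore $E$ has a child in $\mathcal T$, or it is a proper descendant of $C$.

Now release $E$. The new label $u'$ on $R_E$ is either the coarsened label of a child of $E$ or the label of the parent of $E$. In each case that node is among those defining $\Delta$. By (3),
$$\|u'-u^*\|\le\Delta+\tau_j\le\delta+3\tau_j .$$
For $x\in C$ it follows that $\|w_x-u_E\|+\|w_x-u'\|\le2\delta+3\rho\le7\delta/3$. By (7) and (9), the log likelihood falls by at most
$$b_\ell\big\{240\,N_n(R_E)\delta^2+6a_\ell\big\}\le15366\,b_\ell c_\ell .$$
The cost falls by at least $\kappa_\ell-\kappa_{\ell-1}\ge19999\,b_\ell c_\ell$. The net gain exceeds $2a_\ell$, which contradicts stability. □

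*Proof of Theorem 2.2.* By the Borel–Cantelli lemma, almost surely $\Omega_k$ occurs for all large $k$.

(i) We claim that $\sup_{x\in B}\epsilon(C_k(x))\to0$ as $k\to\infty$. By compactness it is enough to consider points $x_k\in B$ that converge along a subsequence to some $x\in B$. Along that subsequence,
$$\epsilon(C_k(x_k))\le\sup_{x'\in C_k(x_k)}\|w_{x'}-w_x\|+\min_{u\in G_k}\|w_x-u\|\to0,$$
because $f_0$ is continuous at $x$. This proves the claim.

For fixed $k$, finitely many cells of level $k$ meet $B$, and the number of observations in each tends to infinity. So for every large $k$, Theorem 2.1 bounds the upper limit of the posterior probability in (i) by $e^{-k}$. Let $k\to\infty$.

(ii) For $C\in\mathcal C_k$, choose $u^*_C\in G_k$ to minimize $\int_C\|w_x-u\|^2Q(\mathrm dx)$. Put $e_k(x)=\|w_x-u^*_{C_k(x)}\|$. The cells generate the Borel sets and $\bigcup_kG_k$ is dense, so approximation by simple functions gives $\int e_k^2\,\mathrm dQ\to0$.

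The process $\exp\{nQ(R)/2-N_n(R)\}$ is a supermartingale. Arguing as in Proposition 3.2, almost surely for all large $k$,
$$nQ(R)\le2N_n(R)+6a_\ell\qquad\text{for all }n,\ \ell\ge k,\ R\in\mathcal R_\ell. \tag{10}$$

Fix a large $k$ and a $k$-stable configuration. Partition $\mathbb X$ into the regions of the nodes of level at least $k$ and the cells of level $k$ that are not in $\mathcal T$. Consider a piece $R$ of level $\ell$, on which the label $u$ is used, and which lies in $C\in\mathcal C_k$. Put $\delta_R=\|u-u_C^*\|\le\sqrt2$. Put $c(R)=c_\ell$ if $R$ is the region of a source, and $c(R)=\kappa_\ell$ otherwise.

Apply stability to the relabelling or graft with the label $m_\ell(u,u^*_C)$. Together with (6) and (10), this gives
$$nQ(R)\,\delta_R^2\lesssim N_n(R)\tau_k^2+\sum_Re_k(X_i)^2+c(R), \tag{11}$$
with an absolute constant.

It remains to sum the $c(R)$. Let $E$ be a source of level $\ell\ge k$. The other nodes in its chain contribute at most $\sum_{i<\ell}\kappa_i\le2c_\ell$. By (a2), releasing $E$ lowers the log likelihood by at most $2b_\ell N_n(R_E)$. Stability therefore forces $N_n(R_E)\ge A_kc_\ell/3$. The regions are disjoint, so
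$$\sum_{\text{pieces }R}c(R)\le9n/A_k+|\mathcal C_k|\kappa_k .$$
Summing (11) over the pieces yields
$$\int H^2\big(f(\cdot|x),f_0(\cdot|x)\big)Q(\mathrm dx)\lesssim\tau_k^2+\int e_k^2\,\mathrm dQ+\frac1n\sum_{i\le n}e_k(X_i)^2+\frac1{A_k}+\frac{|\mathcal C_k|\kappa_k}n .$$
This holds with posterior probability at least $1-e^{-k}$. Let $n\to\infty$, using the strong law of large numbers, and then let $k\to\infty$. □

## 4 Discussion

### 4.1 Too much and too little dependence

The conclusion of Theorem 2.2(i) fails for familiar priors, even without sequential sampling. Let $\mathbb X=[0,1]^d$ and fix any $x^*\in\mathbb X$. In this subsection the response may be real. Let $\mathcal F_c$ be the complete separable space of continuous conditional densities under $\|\cdot\|_{1,\infty}$. Let $\mathcal Q$ be the space of continuous covariate densities that vanish at $x^*$, under the uniform norm.

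**Proposition 4.1.** *Let $\Pi'$ be a prior with full support in $\mathcal F_c$. Suppose it is carried by a Borel set in which any two elements that agree on a ball of $\mathbb X$ are equal. Then for all $(f_0,q)$ in a dense $G_\delta$ subset of $\mathcal F_c\times\mathcal Q$, the density $q$ is positive away from $x^*$ and, under i.i.d. sampling,*
$$\liminf_{n\to\infty}E_0\int\|f(\cdot|x^*)-\varphi\|_1\,\Pi'(\mathrm df|(Y,X)_{1:n})=0\qquad\text{for every density }\varphi .$$

So the posterior at $x^*$ keeps returning to every possible density. The category argument follows Freedman (1965). The role of unique continuation was noticed, for the Gaussian covariance, by Vazquez and Bect (2009).

EXAMPLE 1. Let $\phi_\sigma$ denote the centred normal density with scale $\sigma$, and consider
$$f(y|x)=\frac{\int\phi_\sigma(y-\mu)\,\phi_\sigma(x-z)\,F(\mathrm d\mu,\mathrm dz)}{\int\phi_\sigma(x-z)\,F(\mathrm d\mu,\mathrm dz)} .$$
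Here $F$ is a Dirichlet process whose base measure has full support, and $\sigma$ is independent of $F$ with full support in $(0,\infty)$. This is the location version of the model of Müller et al. (1996).

The map $(F,\sigma)\mapsto f\in\mathcal F_c$ is continuous for weak convergence of $F$. Its range is dense: to approximate $f_1$, take $F=f_1(\mu|z)\,\mathrm d\mu\,\mathrm dz$ and let $\sigma\to0$. So the prior has full support. Each conditional probability $\int_Af(y|x)\,\mathrm dy$ is real analytic in $x$. Hence Proposition 4.1 applies. □

At the other extreme, consider the dyadic-type tree priors related to those of Chipman et al. (1998) and Ma (2017). Draw a finite partition of $\mathbb X$ into cells of Section 2.2, from a law that separates any two given points with positive probability. Give the blocks independent densities from a prior $\tilde\Pi$ on positive densities.

**Proposition 4.2.** *Suppose that $x\mapsto f_0(\cdot|x)$ is constant on no cell, and that each $f_0(\cdot|x)$ is in the Kullback–Leibler support of $\tilde\Pi$. Then there is a dense deterministic design for which, along a subsequence, the posterior law of $f(\cdot|x^*)$ converges to the prior $\tilde\Pi$ in total variation, in probability.*

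### 4.2 Borrowing has to be limited

In (4), a cell of level $\ell$ may use only $K_\ell$ bins. One might prefer a bound like (2) in which the infimum also runs freely over the number of bins. Under sequential sampling no method achieves this.

**Proposition 4.3.** *Let $C$ be a cell with infinite complement and let $x^*\in C$. Let $1\le N\le n$, and let $K\ge3N^2$ be even. For any estimator $\hat f$ of $f_0(\cdot|x^*)$ based on $(Y,X)_{1:n}$, possibly randomized, there are a sequential design with $X_1=\dots=X_N=x^*$ and an $f_0$ such that*
$$P_0\big\{\|\hat f-f_0(\cdot|x^*)\|_1\ge1/2\big\}\ge1/3,$$
*and one of the following holds:*

*(a) $f_0(\cdot|x)$ is the same $K$-bin histogram for all $x\in\mathbb X$;*

*(b) $f_0(\cdot|x)$ is uniform for all $x\in C$.*

The unrestricted bound would promise an error of order $\sqrt{K/n}$ in case (a) and $N^{-1/2}$ in case (b). Both can be made arbitrarily small. So the idea of De Blasi and Walker, that fine detail should not be shared between distant covariate values, is necessary for local guarantees under sequential sampling.

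### 4.3 Limitations

The rates in Section 2.3 carry logarithmic factors and use smoothness in $x$ only up to order one. They are optimal when $\gamma=\alpha/\beta$. We do not know whether one prior can adapt to this ratio over the global classes $\mathcal H(\alpha,\beta,L)$ under all sequential designs.

For a design that is not dense, Theorem 2.2(i) omits accumulation points that lie on a cell boundary and are approached only from the other side. Finally, the constants in (4) were chosen to keep the proof short, and we make no claim about posterior computation.

## Appendix

**Lemma A.1.** *Let $Y$ have density $w^2$, where $w\in\mathbb S$, and let $u,u'\in G_\ell$. Then*
$$E\,\frac{u}{m_\ell(u,u')}(Y)\le\exp\Big\{\tau_\ell^2-\tfrac18\|u-u'\|^2+5\|w-u'\|^2\Big\},$$
$$E\Big(\frac u{u'}(Y)\Big)^{1/b_\ell}\le\exp\Big\{22\big(\|w-u\|+\|w-u'\|\big)^2\Big\}.$$

*Proof.* Put $M=(u+u')/2$, $Z=(u-u')/2$ and $\psi=Z/M$. Then $|\psi|\le1$ and $\int MZ=0$.

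For the first bound, let $\delta=\|u-u'\|$ and $e=w-u'$. Since $u'=M-Z$,
$$\int u'^2\psi=-2\int Z^2+\int Z^2\psi\le-\delta^2/4 .$$
Since $|u'\psi|\le|u-u'|$, it follows that
$$E\psi(Y)=\int(u'+e)^2\psi\le-\delta^2/4+2\delta\|e\|+\|e\|^2\le5\|e\|^2 .$$
The unrounded midpoint is $M/\|M\|$, and the ratio of $u$ to it is $\|M\|(1+\psi)$. Also $\|M\|=(1-\delta^2/4)^{1/2}\le\exp(-\delta^2/8)$. By (a3), rounding contributes a factor of at most $\exp(\tau_\ell^2)$. This proves the first bound.

For the second, write $b=b_\ell$ and $t=\log(u/u')$, so that $|t|\le b$ and $\psi=\tanh(t/2)$. We claim that
$$\exp(t/b)\le1+2\psi/b+20\psi^2. \tag{12}$$
For $|t|\le1$, this follows from $\exp(t/b)\le1+t/b+t^2$, $|t-2\psi|\le t^2$ and $t^2\le5\psi^2$. For $|t|>1$ we have $\psi^2>1/5$, so the right side exceeds $3$, while the left side is at most $\exp(1)$.

Now let $\lambda=\|w-u\|+\|w-u'\|$ and $g=w-M$. Both $\|Z\|$ and $\|g\|$ are at most $\lambda/2$. Hence
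$$|E\psi(Y)|=\Big|2\int gZ+\int g^2\psi\Big|\le\tfrac34\lambda^2,\qquad E\psi^2(Y)=\|Z+g\psi\|^2\le\lambda^2 .$$
Taking expectations in (12) gives the bound $1+22\lambda^2$. □

*Proof of Proposition 2.1.* The $V_\ell$ are increasing closed convex cones. Expanding in Legendre polynomials on each subinterval shows that every $u\in S_\ell$ satisfies $\tau_\ell\le u\le r\sqrt{K_\ell}$. So (a2) holds with
$$b_\ell=1+\log\big(r\sqrt{K_\ell}/\tau_\ell\big)\lesssim\log(2/h_\ell).$$

The set $S_\ell$ lies in a space of dimension $rK_\ell$. It therefore contains a $\tau_\ell^3$-net for the uniform norm with at most $(3r\sqrt{K_\ell}/\tau_\ell^3)^{rK_\ell}$ points. Let $G_\ell$ be the union of these nets over the levels up to $\ell$. Since $u\ge\tau_\ell$ on $S_\ell$, (a3) holds. As $J_\ell=(\ell+2)^{pd}\lesssim K_\ell$, we get $a_\ell\lesssim K_\ell b_\ell$.

The ratio $y_\ell=\kappa_\ell/(A_\ell K_\ell b_\ell^2)$ then satisfies
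$$y_\ell\le A_\ell b_\ell\,\frac{K_{\ell-1}}{K_\ell}\,y_{\ell-1}+O(1).$$
The coefficient of $y_{\ell-1}$ is $O(\ell^{1-p\gamma}\log^2\ell)$, which tends to zero. So $y_\ell$ is bounded, and the bound on $\kappa_\ell$ follows.

Let $w\in\mathbb S$ be $\beta$-Hölder. Piecewise Taylor expansion gives a piecewise polynomial $g$ with $|w-g|\le\xi$, where $\xi\lesssim K_\ell^{-\beta}$. Then $u=g+\xi+2\tau_\ell$ satisfies $u\ge2\tau_\ell$ and $\|u-w\|\le2\xi+2\tau_\ell$. For large $\ell$ we have $\|u\|\le2$, so $u\in V_\ell$. Normalizing and rounding gives the approximation bound. Lipschitz functions are dense in $\mathbb S$, so $\bigcup_\ell G_\ell$ is dense. □

*Proof of Corollary 2.1.* (i) For a dense design $\eta_n\to0$, and always $\eta_n\ge n^{-1/(2s+\gamma)}$. Let $k=k_n$ be the largest level with $h_k>\eta_n$. Then $k\to\infty$, both $k$ and $\log(2/h_k)$ are $O(\log n)$, and $h_k\le(k+2)^p\eta_n$.

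Every cell $C$ of level $k$ has $N_n(C)\ge h_k^{-2s-\gamma}$. By Proposition 2.1,
$$\rho_n(C)\lesssim h_k^s\log^{3/2}(2/h_k)\lesssim\eta_n^s(\log n)^{p+3/2}.$$
Almost surely the conclusion of Theorem 2.1 holds for all large $k$ and all $n$. We may therefore apply it with $k=k_n$.

(ii) Here $s=\alpha$. Put $h=\eta_n/2$. Some open cube of side $h$, with centre $x_0$, contains fewer than $h^{-2\alpha-\gamma}$ design points. Let $K=\lceil h^{-\gamma}\rceil$, and for $\sigma\in\{-1,1\}^K$ put
$$f_\sigma(y|x)=1+ch^\alpha\chi\Big(\frac{x-x_0}h\Big)\sum_{j=0}^{K-1}\sigma_j\,\zeta(Ky-j).$$
Here $\chi$ is smooth and supported in $(-1/2,1/2)^d$, with $\chi(0)=1$. The function $\zeta\ne0$ is smooth and supported in $(0,1)$, with integral zero.

Since $h^\alpha K^\beta\lesssim1$, all the $f_\sigma$ belong to $\mathcal H(\alpha,\beta,L)$ when $c$ is small. Changing one sign moves $f_\sigma(\cdot|x_0)$ by $2c\|\zeta\|_1h^\alpha/K$ in $L_1$, on the corresponding bin. The Kullback–Leibler divergence between the two laws of the data is at most a constant times $c^2h^{-2\alpha-\gamma}h^{2\alpha}/K\le c^2$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) says that, when these divergences are bounded, every estimator of $\sigma$ has maximal expected Hamming loss of order $K$. The $L_1$ risk at $x_0$ is therefore at least of order $h^\alpha$. □

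*Proof of Proposition 4.1.* Fix a version of the posterior; it does not involve $q$. Let $\Gamma_n(f_0,q;\varphi)$ be the expectation in the statement. The law of the sample is continuous in $(f_0,q)$ for total variation. Hence $U_{\varphi,j}=\bigcup_{n\ge j}\{\Gamma_n<1/j\}$ is open. We show that it is dense.

Take $f_1\in\mathcal F_c$, a number $0<\delta<1/j$, and $q\in\mathcal Q$ vanishing on a ball $O$ around $x^*$. Such $q$ are dense in $\mathcal Q$. Choose continuous $\chi,\chi':\mathbb X\to[0,1]$ that vanish outside $O$, with $\chi(x^*)=1$ and $\chi'=1$ on $\{\chi>0\}$. Put $f_2=(1-\chi)f_1+\chi\varphi$.

The set $\{q>0\}$ contains a ball, so the model is identifiable under $q$ on the Borel set carrying $\Pi'$. By the theorem of Doob (1949), the posterior is then consistent at $\Pi'$-almost every parameter. By full support, it is consistent at some $f_3$ with $\|f_3-f_2\|_{1,\infty}<\delta$.

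Put $f_0=(1-\chi')f_3+\chi'f_1$. Since $f_2=f_1$ wherever $\chi'<1$, we have $\|f_0-f_1\|_{1,\infty}\le\delta$. The data have the same law under $f_0$ as under $f_3$. Therefore
$$\Gamma_n(f_0,q;\varphi)\to\|f_3(\cdot|x^*)-\varphi\|_1<1/j,$$
which proves density.

Intersect the sets $U_{\varphi,j}$ over all $j$ and a countable dense set of $\varphi$. Intersect also with the dense $G_\delta$ set on which $q>0$ away from $x^*$. Baire's theorem completes the proof. □

*Proof of Proposition 4.2.* We build the design in stages. Suppose that finitely many points have been chosen, all different from $x^*$. Take $\ell\ge1$ such that $C_\ell(x^*)$ contains none of them. In another child of $C_{\ell-1}(x^*)$, pick $z,z'$ with $f_0(\cdot|z)\ne f_0(\cdot|z')$, and sample alternately at $z$ and $z'$.

The posterior given the earlier data is equivalent to the prior. So it gives positive mass to all Kullback–Leibler neighbourhoods of $f_0(\cdot|z)\otimes f_0(\cdot|z')$. By the theorem of Schwartz (1965), this implies weak consistency for that pair. Hence the posterior probability that $z$ and $z'$ lie in the same block tends to zero. At stage $j$, stop when its expectation is below $1/j$.

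If $z$ and $z'$ lie in different blocks, then the block of $x^*$ is contained in $C_\ell(x^*)$ and holds no data. Its density then has posterior law $\tilde\Pi$. So at this sample size the expected total variation distance is below $1/j$. Append the $j$th point of a dense sequence that avoids $x^*$, and begin the next stage. □

*Proof of Proposition 4.3.* For a set $I$ of $K/2$ bins, let $\theta_I$ be the uniform density on their union. Note that $\|\theta_I-1\|_1=1$. Fix a finite set $\mathcal Z$ outside $C$ with as many points as there are sets $I$. In each of two random scenarios, the last $n-N$ observations are taken at a single point $z\in\mathcal Z$.

In scenario (a), $I$ and $z$ are independent and uniform, and $f_0(\cdot|x)=\theta_I$ for all $x$.

In scenario (b), draw a uniform bijection $\pi$ from the sets $I$ to $\mathcal Z$. Put $f_0(\cdot|\pi(I))=\theta_I$ for every $I$, and let $f_0(\cdot|x)$ be uniform elsewhere. After seeing $Y_1,\dots,Y_N$, draw $I$ uniformly among the sets that contain the occupied bins, and take $z=\pi(I)$. For each fixed $\pi$ this is a sequential design.

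In both scenarios, the first $N$ responses fall in distinct bins with probability at least $1-N^2/K\ge2/3$. Given this event, $I$ and the data have the same joint law in the two scenarios. One of the inequalities $\|\hat f-\theta_I\|_1\ge1/2$ and $\|\hat f-1\|_1\ge1/2$ always holds. So in one scenario the error is at least $1/2$ with probability at least $1/3$. The same is then true for some fixed $I$ in (a), or for some fixed $\pi$ in (b). □

## References

Baraud, Y. and Birgé, L. (2018). Rho-estimators revisited: general theory and applications. *Ann. Statist.*, 46:3767–3804.

Barron, A. R. and Cover, T. M. (1991). Minimum complexity density estimation. *IEEE Trans. Inform. Theory*, 37:1034–1054.

Bertin, K., Lacour, C., and Rivoirard, V. (2016). Adaptive pointwise estimation of conditional density function. *Ann. Inst. H. Poincaré Probab. Statist.*, 52:939–980.

Birgé, L. (2013). Robust tests for model selection. In *From Probability to Statistics and Back*, IMS Collections 9, 47–64.

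Castillo, I. and Ročková, V. (2021). Uncertainty quantification for Bayesian CART. *Ann. Statist.*, 49:3482–3509.

Chipman, H. A., George, E. I., and McCulloch, R. E. (1998). Bayesian CART model search. *J. Amer. Statist. Assoc.*, 93:935–948.

De Blasi, P. and Walker, S. G. (2016). Posterior asymptotics in the supremum $L_1$ norm for conditional density estimation. *Electron. J. Stat.*, 10:3219–3246.

Delattre, S. and Gaïffas, S. (2011). Nonparametric regression with martingale increment errors. *Stochastic Process. Appl.*, 121:2899–2924.

Doob, J. L. (1949). Application of the theory of martingales. In *Le Calcul des Probabilités et ses Applications*, 23–27. CNRS, Paris.

Freedman, D. A. (1965). On the asymptotic behavior of Bayes estimates in the discrete case II. *Ann. Math. Statist.*, 36:454–456.

Hoffmann, M., Rousseau, J., and Schmidt-Hieber, J. (2015). On adaptive posterior concentration rates. *Ann. Statist.*, 43:2259–2295.

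Kim, J., Ghosh, I., Pati, D., and Bandyopadhyay, D. (2026). Finite-rank logistic Gaussian processes with exact likelihood for conditional density estimation. arXiv:2610.09452.

Lepski, O. V., Mammen, E., and Spokoiny, V. G. (1997). Optimal spatial adaptation to inhomogeneous smoothness: an approach based on kernel estimates with variable bandwidth selectors. *Ann. Statist.*, 25:929–947.

Li, M., Neykov, M., and Balakrishnan, S. (2021). Minimax optimal conditional density estimation under total variation smoothness. arXiv:2103.07095.

Ma, L. (2017). Recursive partitioning and multi-scale modeling on conditional densities. *Electron. J. Stat.*, 11:1297–1325.

Müller, P., Erkanli, A., and West, M. (1996). Bayesian curve fitting using multivariate normal mixtures. *Biometrika*, 83:67–79.

Norets, A. and Pati, D. (2017). Adaptive Bayesian estimation of conditional densities. *Econometric Theory*, 33:980–1012.

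Norets, A. and Stenborg Petterson, M. (2026). Adaptive Bayesian estimation of conditional densities based on orthogonal polynomials. arXiv:2610.39177.

Pati, D., Dunson, D. B., and Tokdar, S. T. (2013). Posterior consistency in conditional distribution estimation. *J. Multivariate Anal.*, 116:456–472.

Ročková, V. and Rousseau, J. (2021). Ideal Bayesian spatial adaptation. arXiv:2105.12793.

Sart, M. (2014). Estimation of the transition density of a Markov chain. *Ann. Inst. H. Poincaré Probab. Statist.*, 50:1028–1068.

Schwartz, L. (1965). On Bayes procedures. *Z. Wahrsch. Verw. Gebiete*, 4:10–26.

Shen, W. and Ghosal, S. (2016). Adaptive Bayesian density regression for high-dimensional data. *Bernoulli*, 22:396–420.

Stone, C. J. (1977). Consistent nonparametric regression. *Ann. Statist.*, 5:595–620.

Tang, Y. and Ghosal, S. (2007). Posterior consistency of Dirichlet mixtures for estimating a transition density. *J. Statist. Plann. Inference*, 137:1711–1726.

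Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.

Vazquez, E. and Bect, J. (2009). Pointwise consistency of the kriging predictor with known mean and covariance functions. arXiv:0912.1479.

Walker, S. G. (2004). New approaches to Bayesian consistency. *Ann. Statist.*, 32:2028–2043.

Xiang, F. and Walker, S. G. (2013). Bayesian consistency for regression models under a supremum distance. *J. Statist. Plann. Inference*, 143:468–478.
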